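# Integrated Gradients and SmoothGrad Require Far More Data Than Simple Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Farnia score a saliency map by its distance from the map of the population-optimal network, and they bound the gap between the training and test values of this loss. Their bounds treat simple and integrated gradients alike and favor SmoothGrad. However, the loss is unobservable even on training data, so a small gap does not show that a map has been learned. We ask how many samples make the loss itself small. For norm-bounded ReLU networks on Gaussian inputs in dimension $d$, the three methods have very different answers. At fixed accuracy $\varepsilon$, the simple gradient needs $O(d)$ samples. With one hidden layer, integrated gradients need $d^{\Theta(1/\varepsilon^2)}$ samples, and SmoothGrad with noise level $\sigma$ needs $d^{\kappa\pm O(\log(\kappa+2))}$, where $\kappa=\log(1/\varepsilon)/\log(1+2/\sigma^2)$. Both lower bounds extend to every isotropic log-concave input distribution. A second hidden layer makes both sample complexities exponential in $d$. Variance-preserving versions of the two methods restore the linear dependence on $d$.

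| Map to be learned | One hidden layer | Two or more hidden layers |
|---|---|---|
| Simple gradient | $O(d/\varepsilon^8)$ | $O(d/\varepsilon^8)$ |
| SmoothGrad | $d^{\kappa\pm O(\log(\kappa+2))}$ | $e^{\Theta(\sigma^4d)}$ for $\varepsilon\le c\sigma$, up to $\mathrm{poly}(d/\varepsilon)$ |
| Integrated gradients | $d^{\Theta(1/\varepsilon^2)}$ | $(1/\varepsilon)^{\Theta(d)}$ |

Table 1: Minimax sample complexity at fixed depth. Section 5 gives the parameter ranges.

## 1. Introduction

A saliency map is often read as evidence about a prediction task, and not only about one trained model. This reading presumes that the data determine the map. Choi and Farnia [6] formalized the issue by comparing the interpretation of a trained network with that of the population-optimal network $f^*$. They bounded the difference between the resulting training and test losses for the simple gradient [18], integrated gradients [21], and SmoothGrad [20].

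In classification, such a bound is useful because the learner can make the training loss small. Here the training loss involves the unknown gradients of $f^*$, and the learner sees only labels. This leaves a basic question: *which of the three interpretations of $f^*$ can be learned from labeled data, and with how many samples?*

We answer this question for norm-bounded ReLU networks with standard Gaussian inputs. The setting is favorable to the learner, since the inputs have full support and prediction needs only $O(d)$ samples. Even so, at small constant accuracy, integrated gradients and SmoothGrad need an arbitrarily high power of $d$ with one hidden layer, and exponentially many samples with two. The simple gradient needs $O(d)$.

The cause is that the data concentrate near the sphere of radius $\sqrt d$. The simple gradient is evaluated there. SmoothGrad is evaluated near radius $\sqrt{(1+\sigma^2)d}$, and integrated gradients use every radius below $\sqrt d$. Learning either map therefore requires extrapolation in the radius.

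Our main technical result determines how well a shallow network can be extrapolated. ReLU networks are not analytic, but their mean square under $\mathcal N(0,sI)$ is holomorphic in the variance $s$. For one hidden layer, this function obeys bounds that do not depend on $d$. Analytic continuation then gives our upper bounds. For the lower bounds, we build a network of bounded norm whose radial profile contains the factor $((1-s)/(1+s))^k$, which is extremal for the continuation problem.

Our contributions are:

- Determining the order of the exponent of $d$ for integrated gradients, and its leading constant for SmoothGrad, with one hidden layer,
- Proving exponential upper and lower bounds for both methods at every larger depth,
- Showing that the simple gradient and variance-preserving versions of the other two maps avoid these costs.

## 2. Related Work

**Generalization of Interpretations.** Choi and Farnia [6] prove norm-based upper bounds on the train-test gap. Ye and Farnia [24] bound a similar gap through algorithmic stability, and find that smoothing improves stability at a cost in fidelity. Neither work gives a lower bound over all learners. Karakulev and Singh [11] compare the minimax risks of prediction and global feature importance, and find a logarithmic separation. Wu and Li [23] derive convergence of derivatives from convergence of predictions for smooth networks. Our Theorem 1 is a baseline of that kind. We know of no earlier sample complexity separation among the three gradient-based maps.

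**Off-manifold Interpretations.** Anders et al. [2] show that a model's gradient explanations can be changed without changing its values on a lower-dimensional data manifold. Slack et al. [19] exploit out-of-distribution queries to manipulate LIME and SHAP. The concern about such queries is therefore well known. In our setting the population distribution determines $f^*$ everywhere and its norm is bounded, so the question becomes one of rates.

**Extrapolation and Depth.** Extrapolation guarantees are known for low-degree polynomials [10] and for analytic targets [1, 22]. Complex-analytic interpolation has also given sharp statistical rates in population recovery [16]. We pass from continuity estimates to sample complexity by the classical methods of Le Cam, Birgé [4], and Donoho and Liu [7]. Our constructions borrow two ideas from work on depth separation: averaging neurons over random directions to obtain radial functions [17], and applying a second layer to the radius [8].

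## 3. Preliminaries

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|h\|_{L^p}=(\mathbb E\|h(X)\|^p)^{1/p}$. Unless stated otherwise, $X\sim\mathcal N(0,I_d)$ with $d\ge2$. The vector $Z$ is an independent standard Gaussian. The letters $c,C$ denote positive absolute constants, and $C_L$ depends only on $L$. Their values may change between occurrences. Logarithms are natural.

Let $\phi(u)=\max(u,0)$. We use the standard class of one-hidden-layer networks of arbitrary width [3]:
$$
f(x)=\int\phi(w^\top x+b)\,d\mu(w,b),\qquad \|f\|_{\mathcal F}=\inf_\mu\int(\|w\|+|b|)\,d|\mu|.
$$
Put $\mathcal F_1=\{f:\|f\|_{\mathcal F}\le1\}$. By homogeneity and weak compactness, each $f\in\mathcal F_1$ has a representing measure of total variation at most one on $\{\|w\|+|b|=1\}$. Deeper networks of unit path norm are defined by
$$
\mathcal F_{L+1}=\Big\{\sum_{j=1}^J a_j\phi(g_j):\ J<\infty,\ g_j\in\mathcal F_L,\ \sum_j|a_j|\le1\Big\}.
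$$
Thus $L$ counts hidden layers. Let $\mathcal F_L^{\rm b}=\{f\in\mathcal F_L:\sup|f|\le1\}$.

The learner receives $n$ independent pairs $(X_i,Y_i)$ with $Y\in\{-1,1\}$ and $\mathbb E[Y\mid X]=f^*(X)$, for an unknown $f^*\in\mathcal F_L^{\rm b}$. Hence $f^*$ minimizes the population squared loss.

### 3.2. Gradient-based Saliency Maps

We study the following maps, which are linear in $f$ and defined for almost every $x$.

1. **Simple gradient:** $\nabla f(x)$.
2. **Integrated gradients**, with the data mean as reference point: $\mathrm{IG}f(x)=x\odot\int_0^1\nabla f(\alpha x)\,d\alpha$.
3. **SmoothGrad**, with $0<\sigma\le1$: $\mathrm{SG}f(x)=\mathbb E\,\nabla f(x+\sigma Z)$.

We also consider two variance-preserving versions. With $x_\theta=Z\cos\theta+x\sin\theta$, let
$$
\mathrm{SG}^\circ f(x)=\mathbb E\,\nabla f\Big(\frac{x+\sigma Z}{\sqrt{1+\sigma^2}}\Big),\qquad
\mathrm{IG}^\circ f(x)=\mathbb E\int_0^{\pi/2}\nabla f(x_\theta)\odot\frac{dx_\theta}{d\theta}\,d\theta .
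$$
The second combines a random reference point, as in expected gradients [9], with the Maurey–Pisier rotation [15]. Its coordinates sum to $f(x)-\mathbb Ef(Z)$.

## 4. Sample Complexity in Interpretation Tasks

For an interpretation method $I$, the test loss of [6] is $\|If-If^*\|_{L^1}$. We allow the learner to output any vector field, whether or not it comes from a network.

**Definition 1.** *The interpretation sample complexity $N_I(L,\varepsilon)$ is the least $n\ge1$ for which some possibly randomized learner outputs $\widehat I:\mathbb R^d\to\mathbb R^d$ with*
$$
\sup_{f^*\in\mathcal F_L^{\rm b}}\mathbb E\,\|\widehat I-If^*\|_{L^1}\le\varepsilon .
$$

Our lower bounds allow the learner to know the input distribution and to use unlimited computation. All our upper bounds are attained by the interpretation of a network in $\mathcal F_L^{\rm b}$. Definition 1 concerns the test loss itself, so our lower bounds do not conflict with bounds on the train-test gap.

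## 5. Theoretical Bounds on Interpretation Sample Complexity

We start with the maps that query only typical inputs. The power of $\varepsilon$ here is not optimized.

**Theorem 1.** *For $L\ge1$, $0<\varepsilon\le1/2$, and $I\in\{\nabla,\mathrm{SG}^\circ,\mathrm{IG}^\circ\}$,*
$$N_I(L,\varepsilon)\le C_L\,d\,\varepsilon^{-8}.$$

*Proof.* See Section A.1. □

The next two theorems are our main results.

**Theorem 2.** *If $0<\varepsilon\le c$ and $d\ge\varepsilon^{-4}$, then*
$$d^{\,c/\varepsilon^2}\le N_{\rm IG}(1,\varepsilon)\le d^{\,C/\varepsilon^2}.$$
*If $d\ge\varepsilon^{-16}$, the lower bound holds for every isotropic log-concave input distribution.*

*Proof.* See Section A.2. □

In high dimension, then, $d^k$ samples give a minimax error of order $k^{-1/2}$ for integrated gradients, for every large fixed $k$. The same samples give error $O(d^{-(k-1)/8})$ for the simple gradient.

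**Theorem 3.** *Let $0<\sigma\le1$, $0<\varepsilon\le1/2$, and $d\ge1/\varepsilon$. Put*
$$\kappa=\frac{\log(1/\varepsilon)}{\log(1+2/\sigma^2)}.$$
*Then*
$$d^{\,\kappa-C\log(\kappa+2)}\le N_{\rm SG}(1,\varepsilon)\le d^{\,\kappa+C\log(\kappa+2)}.$$
*The lower bound holds for every isotropic log-concave input distribution.*

*Proof.* See Section A.3. □

To leading order, dividing the error by $1+2/\sigma^2$ multiplies the required sample size by $d$. The exponent $\kappa$ increases with $\sigma$, so in this range more smoothing makes the map harder to learn. For fixed $\sigma$, no bound polynomial in $d$ and $1/\varepsilon$ is possible.

The upper bounds in Theorems 2 and 3 are specific to one hidden layer.

**Theorem 4.** *Let $L\ge2$, $0<\sigma\le1$, and $0<\varepsilon\le1/2$.*

1. *If $\varepsilon\le c$, then $\varepsilon^{-d/4}\le N_{\rm IG}(L,\varepsilon)\le C_L\varepsilon^{-Cd}$.*
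2. *If $\varepsilon\le c\sigma$, then $c\,e^{c\sigma^4d}\le N_{\rm SG}(L,\varepsilon)\le C_L\,d\,\varepsilon^{-12}e^{C\sigma^4d}$.*
3. *If $\varepsilon\ge C_L\sigma$, then $N_{\rm SG}(L,\varepsilon)\le C_L\,d\,\varepsilon^{-8}$.*

*The upper bounds in parts 1 and 2 hold for all $L\ge1$ and $\varepsilon\le1/2$.*

*Proof.* See Section A.4. □

For deep networks and small fixed $\sigma$, the cost of SmoothGrad thus changes from linear to exponential in $d$ at an accuracy of order $\sigma$.

These results also limit what can be inferred from training on disjoint splits, as in the experiments of [6]. Each lower bound uses two targets with opposite saliency maps. Well below the stated sample sizes, they generate nearly identical sample distributions. No statistic of the data, including agreement across splits, can then tell which map is correct.

## 6. Conclusion

Averaging gradients can narrow the train-test gap of a saliency map while greatly increasing the data needed to learn it. We determined this cost for integrated gradients and SmoothGrad, and showed that it disappears when the averaging preserves the input distribution.

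The results are worst-case statements about estimating the interpretation of $f^*$. We report no experiments, and the upper bounds use Gaussian inputs and ignore computation. Our classes allow an infinitely wide first layer and, unlike the networks in [6], include biases. Biases matter for ReLU, because otherwise the network is homogeneous and its radial behavior is fixed. They are not needed for the smooth activation $\sin$, as we note after Lemma 4. The leading constant in the exponent of Theorem 2 remains open.

## References

[1] B. Adcock, S. Brugiapaglia, and X. Wang. Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709, 2026.

[2] C. Anders, P. Pasliev, A.-K. Dombrowski, K.-R. Müller, and P. Kessel. Fairwashing explanations with off-manifold detergent. In *ICML*, 2020.

[3] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.

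[4] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 1983.

[5] F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Boundary measures for geometric inference. *Found. Comput. Math.*, 10, 2010.

[6] C. L. Choi and F. Farnia. Generalization of interpretable deep learning requires more data.

[7] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19, 1991.

[8] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

[9] G. Erion, J. Janizek, P. Sturmfels, S. Lundberg, and S.-I. Lee. Improving performance of deep learning models with axiomatic attribution priors and expected gradients. *Nature Machine Intelligence*, 3, 2021.

[10] A. Kalavasis, I. Zadik, and M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.

[11] A. Karakulev and P. Singh. When does learning to predict imply learning to explain? Sharp guarantees for global feature importance. arXiv:2612.43029.

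[12] B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, version of February 2026.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015.

[15] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

[16] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[17] I. Safran, R. Eldan, and O. Shamir. Depth separations in neural networks: what is actually being separated? In *COLT*, 2019.

[18] K. Simonyan, A. Vedaldi, and A. Zisserman. Deep inside convolutional networks. arXiv:1312.6034, 2013.

[19] D. Slack, S. Hilgard, E. Jia, S. Singh, and H. Lakkaraju. Fooling LIME and SHAP. In *AIES*, 2020.

[20] D. Smilkov, N. Thorat, B. Kim, F. Viégas, and M. Wattenberg. SmoothGrad: removing noise by adding noise. arXiv:1706.03825, 2017.

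[21] M. Sundararajan, A. Taly, and Q. Yan. Axiomatic attribution for deep networks. In *ICML*, 2017.

[22] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT*, 60, 2020.

[23] D. Wu and X. Li. Sparse deep neural networks for nonparametric estimation in high-dimensional sparse regression. arXiv:2406.18137, 2024.

[24] Z. Ye and F. Farnia. Gaussian smoothing in saliency maps: the stability-fidelity trade-off in neural network interpretability. In *AISTATS*, 2025.

# Supplementary Material

## A. Proofs

Throughout, $t=\sqrt{1+\sigma^2}$ and $q=\sigma^2/(2+\sigma^2)\le1/3$, so that $\varepsilon=q^\kappa$. From here on, subscripts on $X$ and $Z$ denote coordinates. The following facts hold for $g\in\mathcal F_L$, by induction on $L$.

- **(F1)** The class $\mathcal F_L$ is convex and symmetric, and it contains $g_t:=g(t\,\cdot)/t$. Also $\mathcal F_2\subseteq\mathcal F_3\subseteq\cdots$, because $\phi\circ\phi=\phi$.
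- **(F2)** There is a vector $\bar w$ with $\|\bar w\|\le1$ and $|\partial_ig|\le\bar w_i$ almost everywhere. For $L=1$, take $\bar w_i=\int|w_i|\,d|\mu|$. In particular, $\nabla g$, $\mathrm{SG}g$ and $\mathrm{IG}g$ have $L^1$ norm at most one.
- **(F3)** We have $\mathbb E|g(X)|\le1$ and $\mathbb E|g(tX)-g(X)|\le t-1$.

### A.1. Proof of Theorem 1

Let $\hat f$ minimize the empirical squared loss over $\mathcal F_L^{\rm b}$ to within $1/n$. Put $\hat g=(\hat f-f^*)/2\in\mathcal F_L^{\rm b}$. The first lemma is standard; compare [14].

**Lemma 1.** $\mathbb E\|\hat g\|_{L^2}^2\le C2^L\sqrt{d/n}$.

*Proof.* Affine functions with $\|w\|+|b|\le1$ have expected absolute Rademacher complexity at most $\sqrt{(d+1)/n}$. Composition with a 1-Lipschitz function vanishing at zero at most doubles this quantity [13, Theorem 4.12], and absolutely convex hulls preserve it. Hence $\mathcal F_L$ has complexity at most $2^L\sqrt{(d+1)/n}$. The squared loss is 4-Lipschitz on $[-1,1]$, and its excess risk is $\|\hat f-f^*\|_{L^2}^2$. Symmetrization and one more contraction give the claim. □

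The second lemma is a dimension-free Gaussian analogue of the gradient stability estimate for convex functions in [5].

**Lemma 2.** *Every $g\in\mathcal F_L$ satisfies $\|\nabla g\|_{L^1}\le C2^{L/2}\|g\|_{L^1}^{1/2}$.*

*Proof.* We can write $g=u-v$, with $u,v$ nonnegative, convex and Lipschitz, so that $h=u+v$ satisfies $\mathbb Eh(2X)\le2^L$. For $L=1$, split $\mu$ into its positive and negative parts. For the inductive step, use $\phi(u-v)=\max(u,v)-v$ and $\max(u,v)+v\le2(u+v)$.

Let $X'=X\cos\theta+Z\sin\theta$ with $0<\theta\le1$, and define
$$D_g=g(X')-g(X)-\langle\nabla g(X),X'-X\rangle .$$
Convexity gives $D_u,D_v\ge0$, so $|D_g|\le D_h$. It also gives $\langle\nabla h(x),x\rangle\le h(2x)$. Since $X'$ and $X$ have the same law,
$$\mathbb ED_h=(1-\cos\theta)\,\mathbb E\langle\nabla h(X),X\rangle\le2^L\theta^2 .$$
Shifting a centered Gaussian cannot decrease its expected absolute value. Conditioning on $X$ therefore gives
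$$\sqrt{2/\pi}\,\sin\theta\,\|\nabla g\|_{L^1}\le\mathbb E|\langle\nabla g(X),X'-X\rangle|\le2\|g\|_{L^1}+2^L\theta^2 .$$
For $g\ne0$, take $\theta^2=2^{-L}\|g\|_{L^1}$, which is at most one by (F3). □

The two lemmas and Jensen's inequality give
$$\mathbb E\|\nabla\hat g\|_{L^1}\le C_L(d/n)^{1/8}.\tag{1}$$
This proves the theorem for $\nabla$. Since $(X+\sigma Z)/t$ is standard Gaussian, $\|\mathrm{SG}^\circ g\|_{L^1}\le\|\nabla g\|_{L^1}$. For $\mathrm{IG}^\circ$ at a Gaussian input, the position and velocity of the path at each $\theta$ are independent standard Gaussians. As $\mathbb E\|v\odot Z\|\le\|v\|$ for fixed $v$, we get $\|\mathrm{IG}^\circ g\|_{L^1}\le\frac\pi2\|\nabla g\|_{L^1}$. Applying (1) finishes the proof. □

### A.2. Proof of Theorem 2

We first prove three lemmas, which also serve for Theorem 3. For a scalar or vector function $h$, put $V_h(s)=\mathbb E\|h(\sqrt sX)\|^2$.

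**Lemma 3 (Continuation in the variance).** *Let $g\in\mathcal F_1$, let $j\ge1$ be an integer, and put $\rho=1/(16(j+2)\sqrt d)$.*

*(a) If $\|\nabla g\|_{L^2}^2\le\rho^{j+2}$, then $V_{\nabla g}(s)\le4e^{-js}$ for $0<s\le1$.*

*(b) If $\|g\|_{L^2}^2\le\rho^{j+2}$, then $V_g(1+\sigma^2)\le216\,j^2\max(q,\rho)^j$.*

*Proof.* Let $h$ be $\nabla g$ in case (a) and $g$ in case (b). The formula
$$V_h(s)=\int\|h(x)\|^2(2\pi s)^{-d/2}e^{-\|x\|^2/(2s)}\,dx$$
defines a holomorphic function on $\operatorname{Re}s>0$.

*Step 1: a bound on the half-plane.* Expand $\|h\|^2$ as a double integral over neurons, using $\nabla g(x)=\int w\,1\{w^\top x+b>0\}\,d\mu$ in case (a). Each term depends on $x$ through a two-dimensional projection, and the other $d-2$ complex Gaussian factors integrate to one.

The remaining planar density has modulus $|s|/\operatorname{Re}s$ times the density of $\mathcal N(0,\tau I_2)$, where $\tau=|s|^2/\operatorname{Re}s$. Under this law each neuron has second moment at most $1+\tau$, and its gradient has norm at most one. Therefore
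$$|V_{\nabla g}(s)|\le\frac{|s|}{\operatorname{Re}s},\qquad|V_g(s)|\le\frac{|s|}{\operatorname{Re}s}\Big(1+\frac{|s|^2}{\operatorname{Re}s}\Big).\tag{2}$$

*Step 2: a bound near $s=1$.* Put $K=j+2$ and suppose $|s-1|\le4\rho$. Then $\zeta=1/s-1$ satisfies $|\zeta|\le1/(2K\sqrt d)$. We have $V_h(s)=\mathbb E[W\Lambda]$, where
$$W=\|h(X)\|^2,\qquad\Lambda=(1+\zeta)^{d/2}e^{-\zeta\|X\|^2/2}.$$
Use $\log|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. These give
$$\mathbb E|\Lambda|^K=|1+\zeta|^{Kd/2}(1+K\operatorname{Re}\zeta)^{-d/2}\le e^{dK^2|\zeta|^2}\le e^{1/4}.$$
Minkowski's inequality gives $\mathbb EW^2\le3$. By Hölder's inequality and the hypothesis $\mathbb EW\le\rho^K$,
$$|V_h(s)|\le(\mathbb EW)^{1-2/K}(\mathbb EW^2)^{1/K}(\mathbb E|\Lambda|^K)^{1/K}\le2\rho^j.\tag{3}$$

*Step 3: interpolation.* For $0<a\le1/2$, the map $z=(s-1)/(s+1-2a)$ sends $\operatorname{Re}s>a$ onto the unit disk. Since $s-1=2(1-a)z/(1-z)$, the condition $|z|\le\rho$ implies $|s-1|\le4\rho$.

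Suppose $H$ is holomorphic on the disk, with $|H|\le1$ everywhere and $|H|\le\rho^j$ on $|z|\le\rho$. The maximum principle for $H(z)/z^j$ on the annulus gives
$$|H(z)|\le\max(|z|,\rho)^j.\tag{4}$$

For (a), fix $s_0\in(0,1]$ and take $a=s_0/2$ and $H=aV_{\nabla g}(s)/(2s)$. By (2) and (3), inequality (4) applies. At $s=s_0$ we have $z=s_0-1$ and $H=V_{\nabla g}(s_0)/4$. The claim follows because $\max(1-s_0,\rho)\le e^{-s_0}$.

For (b), take $a=1/(2j)$ and $H=a^2V_g(s)/(1+s)^3$. Since $|s|(1+|s|^2)\le|1+s|^3$ on the half-plane, (4) applies again. At $s=1+\sigma^2$ we have $|z|\le q/(1-a)$ and $(1+s)^3\le27$. The claim follows because $(1-a)^{-j}\le2$. □

For the lower bounds, write $x=(x_1,x')$ and $S(x)=\|x'\|^2/(d-1)$. Let $\xi\sim\mathcal N(0,I_{d-1}/(d-1))$, so that $\xi^\top x'\sim\mathcal N(0,S(x))$ and $\mathbb E\|\xi\|\le1$.

Suppose $p:\mathbb R\to\mathbb R$ is a Schwartz function, or is compactly supported with $p''$ a finite measure. Then $p(u)=\int\phi(u-b)\,p''(db)$, and so
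$$\|p(v^\top x)\|_{\mathcal F}\le\int(\|v\|+|b|)\,|p''|(db).\tag{5}$$

Fix a smooth probability density $\chi$ supported in $[1,2]$. For even $k\ge2$, define
$$\psi(u)=\int\chi(y)\sin(yu)\,dy,\qquad G_k(z)=\frac1{(1+z)^4}\Big(\frac{k-z}{k+z}\Big)^k .$$

**Lemma 4 (A network that nearly vanishes on the data).** *There is an absolute constant $c_0\in(0,1]$ such that, for every $d\ge2$, even $k\ge2$, and $0<\omega\le\sqrt k$, the function*
$$f_{k,\omega}(x)=c_0k^{-1/2}\,\psi(\omega x_1)\,G_k(kS(x))$$
*belongs to $\mathcal F_1^{\rm b}$ and satisfies $|f_{k,\omega}|\le|S-1|^k$.*

*Proof.* The bound $|f_{k,\omega}|\le\min(1,|S-1|^k)$ is immediate, so it remains to bound the norm.

The rational function $G_k$ vanishes at infinity and has its poles on the negative real axis. Hence $G_k(z)=\int_0^\infty e^{-\lambda z}\nu(\lambda)\,d\lambda$ for $\operatorname{Re}z\ge0$, where $\nu$ is a real exponential polynomial. On the imaginary axis,
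$$G_k(i\tau)=(1+i\tau)^{-4}e^{-2ik\arctan(\tau/k)}.$$
Every derivative of positive order of the phase $2k\arctan(\tau/k)$ is bounded uniformly in $k$. So for $b=0,1,2$, the function $\tau^bG_k(i\tau)$ and its first four derivatives are at most $C(1+|\tau|)^{-2}$ in modulus. Fourier inversion and four integrations by parts give, uniformly in $k$,
$$|\nu^{(b)}(\lambda)|\le C(1+\lambda)^{-4}\qquad(\lambda>0,\ b=0,1,2).\tag{6}$$

For $\theta>0$, put
$$v_\theta=(\omega,\sqrt{2k\theta}\,\xi),\qquad p_\theta(u)=\int\chi(y)\,y^2\nu(y^2\theta)\sin(yu)\,dy .$$
We have $\mathbb E_\xi\sin(y\,v_\theta^\top x)=\sin(y\omega x_1)\,e^{-y^2\theta kS(x)}$. Fubini's theorem and the substitution $\lambda=y^2\theta$ then give
$$\int_0^\infty\mathbb E_\xi\,p_\theta(v_\theta^\top x)\,d\theta=\psi(\omega x_1)\,G_k(kS(x)).\tag{7}$$

Each $p_\theta$ is a Schwartz function, and $-p_\theta''$ is the sine transform of $A_\theta(y)=\chi(y)y^4\nu(y^2\theta)$. By Cauchy–Schwarz, Plancherel's theorem and (6),
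$$\int(1+|u|)|p_\theta''(u)|\,du\le C\|(1+u^2)p_\theta''\|_{L^2(du)}\le C\|A_\theta-A_\theta''\|_{L^2(dy)}\le\frac C{(1+\theta)^2}.$$
By (5), the function in (7) has $\mathcal F$-norm at most
$$C\int_0^\infty\frac{1+\omega+\sqrt{2k\theta}}{(1+\theta)^2}\,d\theta\le C\sqrt k .$$
A sufficiently small $c_0$ completes the proof. □

Formula (7) also writes $f_{k,\omega}$ as $\int\sin(w^\top x)\,d\mu(w)$ with $\int\|w\|\,d|\mu|\le C$. Hence the lower bounds of Theorems 2 and 3 also hold for bias-free sine networks of bounded path norm.

**Lemma 5 (Le Cam's two-point bound).** *For any input distribution and any linear method $I$, if $f\in\mathcal F_L^{\rm b}$ and $\|If\|_{L^1}\ge4\varepsilon$, then $N_I(L,\varepsilon)\ge1/(4\|f\|_{L^2}^2)$.*

*Proof.* The laws of one example under $f$ and $-f$ have Hellinger affinity $\mathbb E\sqrt{1-f(X)^2}\ge1-\|f\|_{L^2}^2$. If $n<1/(4\|f\|_{L^2}^2)$, the two sample laws $P_\pm$ have affinity above $3/4$. Thus $\int\min(dP_+,dP_-)\ge\frac12(3/4)^2=9/32$. For any output, the two losses sum to at least $8\varepsilon$. One of the two risks is therefore at least $9\varepsilon/8$. □

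We will use the moment bounds
$$\mathbb E(S(X)-1)^{2k}\le\begin{cases}(Ck/d)^k&\text{for Gaussian }X\text{ and }1\le k\le d,\\(Ck^4/d)^k&\text{for isotropic log-concave }X\text{ and }k\ge1.\end{cases}\tag{8}$$
The first is the standard chi-square estimate. The second follows by integrating the thin-shell bound of Klartag and Lehec [12, Corollary 1.3]. It states that an isotropic log-concave $U\in\mathbb R^m$ satisfies $\mathbb P(|\|U\|^2-m|\ge y\sqrt m)\le Ce^{-c\sqrt y}$ for all $y>0$. Our Gaussian results do not depend on it.

**Upper bound.** For $g\in\mathcal F_L$, fact (F2) and Cauchy–Schwarz give
$$\mathbb E\|X\odot\nabla g(\alpha X)\|^2\le\sum_i\bar w_i\,\mathbb E\big[X_i^2|\partial_ig(\alpha X)|\big]\le\sqrt{3V_{\nabla g}(\alpha^2)}.\tag{9}$$
Take $L=1$ and $j=\lceil256/\varepsilon^2\rceil$. If $\|\nabla\hat g\|_{L^2}^2\le\rho^{j+2}$, then (9) and Lemma 3(a) give
$$\|\mathrm{IG}\hat g\|_{L^1}\le12^{1/4}\int_0^\infty e^{-j\alpha^2/4}\,d\alpha\le\frac4{\sqrt j}\le\frac\varepsilon4 .$$
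By (F2), $\|\nabla\hat g\|_{L^2}^2\le\|\nabla\hat g\|_{L^1}$. So by (1) and Markov's inequality, the hypothesis fails with probability at most $\varepsilon/4$ once $n\ge Cd\varepsilon^{-8}\rho^{-8(j+2)}$. The loss $2\|\mathrm{IG}\hat g\|_{L^1}$ never exceeds 2, so its expectation is then at most $\varepsilon$. Since $d\ge1/\varepsilon$, this sample size is at most $d^{C/\varepsilon^2}$.

**Lower bound.** Let $X$ be isotropic and log-concave, so $\mathbb EX_1^4\le C$. The hypotheses ensure that $d$ exceeds any prescribed absolute constant. By the Paley–Zygmund inequality, Chebyshev's inequality and (8), there is an absolute $T$ for which
$$\mathcal E=\{1/2\le|x_1|\le T,\ \ 1/2\le S(x)\le2\}$$
has probability at least $c$.

Take $f=f_{k,a\sqrt k}$, for an absolute constant $0<a\le\min(1,1/T)$ chosen below. Substituting $\beta=\alpha\sqrt k$ gives
$$(\mathrm{IG}f(x))_1=\frac{c_0ax_1}{\sqrt k}\int_0^{\sqrt k}\psi'(a\beta x_1)\,G_k(\beta^2S(x))\,d\beta .$$
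We have $|\psi'|\le2$, and $\psi'\ge1/2$ on $[-1/2,1/2]$. Because $k$ is even, $0\le G_k(z)\le(1+z)^{-4}$ for $z\ge0$. For $0\le z\le1/8$, Bernoulli's inequality gives $G_k(z)\ge(1-2z)(1+z)^{-4}\ge1/3$.

On $\mathcal E$, the range $\beta\le1/4$ thus contributes at least $1/24$ to the integral, and the integrand is nonnegative for $\beta\le1/(2aT)$. The integral is therefore at least
$$\frac1{24}-2\int_{1/(2aT)}^\infty(1+\beta^2/2)^{-4}\,d\beta\ge\frac1{48}$$
when $a$ is small enough. Hence $\|\mathrm{IG}f\|_{L^1}\ge c_1/\sqrt k$ for an absolute $c_1\in(0,1]$.

Let $k$ be the largest even integer at most $(c_1/(4\varepsilon))^2$. For small $\varepsilon$, we have $c\varepsilon^{-2}\le k\le\varepsilon^{-2}$. In both cases of the theorem, Lemma 4 and (8) give $\|f\|_{L^2}^2\le(C/\sqrt d)^k\le d^{-k/4}$. Lemma 5 yields $N_{\rm IG}(1,\varepsilon)\ge d^{k/4}/4\ge d^{c/\varepsilon^2}$. □

### A.3. Proof of Theorem 3

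Combining Lemmas 1 and 3 directly would lose a factor of two in the exponent. We avoid this by testing between convex sets. First, Lemma 2 applied to $g_t$ gives, for $g\in\mathcal F_L$,
$$\|\mathrm{SG}g\|_{L^1}\le\|\nabla g_t\|_{L^1}\le C_L\|g_t\|_{L^1}^{1/2}.\tag{10}$$

**Lemma 6.** *Let $\delta,\eta\in(0,1/2]$. Suppose every $g\in\mathcal F_1$ with $\|g\|_{L^2}\le\delta$ satisfies $\|\mathrm{SG}g\|_{L^1}\le\eta$. Then $N_{\rm SG}(1,7\eta)\le Cd\,\eta^{-5}\delta^{-2}$.*

*Proof.* By Maurey's sampling argument, every member of $\mathcal F_1$ is within $\beta$ in $L^2$ of an average of $\lceil\beta^{-2}\rceil$ signed neurons with parameters in the unit ball. The map from parameters to neurons is 1-Lipschitz into $L^2$. So the logarithm of the $\beta$-covering number of $\mathcal F_1$ is at most $Cd\beta^{-2}\log(C/\beta)$.

Choose a maximal family $f_1,\dots,f_M\in\mathcal F_1^{\rm b}$ whose SmoothGrad maps are more than $\eta$ apart in $L^1$. By (10), the functions $(f_i)_t$ are $c\eta^2$-separated in $L^2$. Hence $\log M\le Cd\eta^{-5}$. The convex sets
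$$\mathcal C_i=\{f\in\mathcal F_1^{\rm b}:\|\mathrm{SG}(f-f_i)\|_{L^1}\le\eta\}$$
cover $\mathcal F_1^{\rm b}$.

Call $i,l$ *distant* if $\|\mathrm{SG}(f_i-f_l)\|_{L^1}>4\eta$. For such a pair, take $f\in\mathcal C_i$ and $f'\in\mathcal C_l$. Then $\|\mathrm{SG}(f-f')/2\|_{L^1}>\eta$, so the hypothesis gives $\|f-f'\|_{L^2}>2\delta$. Separation of convex sets in $L^2$ provides a unit vector $h$ and a number $b$ with $\langle h,f\rangle\ge b+\delta$ on $\mathcal C_i$ and $\langle h,f\rangle\le b-\delta$ on $\mathcal C_l$.

The variable $Yh(X)$ has mean $\langle h,f^*\rangle$ and second moment one. Estimate this mean by the median of $\lceil C\log(M/\eta)\rceil$ independent averages, each of $\lceil8/\delta^2\rceil$ examples. Declare $i$ the winner if the estimate exceeds $b$, and $l$ otherwise. Use the same sample for all pairs. By Chebyshev's inequality, Hoeffding's inequality and a union bound, all estimates have error below $\delta$ with probability at least $1-\eta$.

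Output $\mathrm{SG}f_i$ for an index $i$ that wins all its tests, or for any index if there is none. Fix $i^*$ with $f^*\in\mathcal C_{i^*}$. When all estimates are accurate, $i^*$ wins all its tests, so the chosen index is not distant from it. The loss is then at most $5\eta$. Otherwise it is at most 2, so the risk is at most $7\eta$. □

**Upper bound.** If $\sigma^4d\le1$, the upper bound in Theorem 4(2), proved independently in Section A.4, gives $N_{\rm SG}(1,\varepsilon)\le d^C$. This suffices.

Otherwise $q\ge\sigma^2/3\ge\rho$ for every $j\ge1$. Gaussian integration by parts gives $\mathrm{SG}g(x)=\sigma^{-1}\mathbb E[Z\,g(x+\sigma Z)]$. The coordinates of $Z$ are orthonormal, so Bessel's inequality gives $\|\mathrm{SG}g\|_{L^2}^2\le\sigma^{-2}V_g(1+\sigma^2)$. By Lemma 3(b) and $q\le\sigma^2$, every $g\in\mathcal F_1$ satisfies
$$\|g\|_{L^2}^2\le\rho^{j+2}\quad\Longrightarrow\quad\|\mathrm{SG}g\|_{L^1}\le15j\,q^{(j-1)/2}.$$
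Take $j=\lceil2\kappa+C_1\log(\kappa+2)\rceil$ with $C_1$ a large absolute constant. Since $q^\kappa=\varepsilon$ and $q\le1/3$, the right side is at most $\varepsilon/7$. Lemma 6 now gives
$$N_{\rm SG}(1,\varepsilon)\le Cd\,\varepsilon^{-5}\,(16(j+2))^{j+2}\,d^{(j+2)/2}.$$
We have $\varepsilon^{-1}\le d$, hence $\kappa\le\log d$ and $j+2\le C\log d$. The right side is therefore at most $d^{\kappa+C\log(\kappa+2)}$.

**Lower bound.** Let $X$ be isotropic and log-concave. Since $N_{\rm SG}\ge1$, we may assume that $\kappa$ exceeds a large absolute constant. From $d\ge q^{-\kappa}\ge\max(3,\sigma^{-2})^\kappa$, it follows that $d$ is large, $\kappa\le\log d$, and $\sigma^2\ge d^{-1/4}$.

Take an even $k\in[2,\kappa]$ and $f=f_{k,\omega}$ with $\omega=1/24$. Independence of the coordinates of $Z$ gives
$$(\mathrm{SG}f(x))_1=c_0k^{-1/2}\omega\;\mathbb E\psi'(\omega(x_1+\sigma Z_1))\;\mathbb EG_k(kS(x+\sigma Z)).$$
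The second expectation is nonnegative. For $|x_1|\le2$, the first is at least $1/2$, because $\psi'(0)\ge1$ and $|\psi''|\le4$.

The vector $(X+\sigma Z)/t$ is isotropic and log-concave. So $\widetilde S=S(X+\sigma Z)$ has mean $1+\sigma^2$ and, by (8), variance at most $C/d$. By Chebyshev's inequality, the event
$$|X_1|\le2,\qquad|\widetilde S-1-\sigma^2|\le\frac{\sigma^2}{2k}$$
has probability at least $3/4-Ck^2/(\sigma^4d)\ge1/2$. On this event,
$$G_k(k\widetilde S)\ge(1+3k)^{-4}\Big(1-\frac1{2k}\Big)^kq^k\ge ck^{-4}q^k .$$
It follows that $\|\mathrm{SG}f\|_{L^1}\ge ck^{-9/2}q^k$.

Let $k$ be the largest even integer at most $\kappa-C_2\log(\kappa+2)$. For a large absolute $C_2$, the last bound is at least $4q^\kappa=4\varepsilon$. Lemmas 4 and 5 and the bound (8) give
$$N_{\rm SG}(1,\varepsilon)\ge\frac14\Big(\frac d{Ck^4}\Big)^k\ge d^{\,\kappa-C\log(\kappa+2)},$$
where the last step uses $k\le\log d$. □

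### A.4. Proof of Theorem 4

**Upper bounds.** Let $L\ge1$, and use the estimator $\hat f$ of Section A.1.

For $\alpha\le1$, the density of $\alpha X$ is at most $\alpha^{-d}$ times that of $X$. Split the integral defining $\mathrm{IG}$ at $\alpha=\varepsilon/4$. Using (F2) below this point and (9) above it,
$$\|\mathrm{IG}\hat g\|_{L^1}\le\frac\varepsilon4+\big(3(4/\varepsilon)^d\|\nabla\hat g\|_{L^1}\big)^{1/4}.$$
By (1), $C_Ld\varepsilon^{-32}(4/\varepsilon)^{8d}\le C_L\varepsilon^{-Cd}$ samples suffice. This is the upper bound in part 1.

Next let $\Lambda$ be the density ratio of $tX$ to $X$, and put $\zeta=t^{-2}-1\in[-1/2,0]$. Then
$$\mathbb E\Lambda^{3/2}=(1+\zeta)^{3d/4}(1+3\zeta/2)^{-d/2}\le e^{C\sigma^4d}.$$
Since $|\hat g|\le1$, Hölder's inequality gives $\|\hat g_t\|_{L^1}\le e^{C\sigma^4d}\|\hat g\|_{L^2}^{2/3}$. By (10) and Lemma 1, the SmoothGrad risk is at most $C_Le^{C\sigma^4d}(d/n)^{1/12}$. This gives the upper bound in part 2.

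Finally, (F3) gives $\|\hat g_t\|_{L^1}\le\|\hat g\|_{L^1}+\sigma^2$. The risk is therefore also at most $C_L((d/n)^{1/8}+\sigma)$, which proves part 3.

**Lower bound for integrated gradients.** By (F1), it suffices to treat $L=2$ in both lower bounds. The function
$$R(x)=\sqrt{S(x)}=\sqrt{2\pi}\,\mathbb E_\xi\,\phi(\xi^\top x')$$
has $\|R\|_{\mathcal F}\le3$. For $0<r\le1/8$, define
$$f(x)=\tfrac18\,\phi\big(r+\phi(x_1)-\phi(x_1-r)-R(x)\big)\in\mathcal F_2^{\rm b}.$$
Then $\partial_1f\ge0$, and $\partial_1f=1/8$ wherever $R<r$ and $0<x_1<r$. If $1\le x_1\le2$ and $R(x)\le2$, the point $\alpha x$ lies in this region for $0<\alpha<r/2$. Hence $(\mathrm{IG}f(x))_1\ge r/16$ on an event of constant probability, and $\|\mathrm{IG}f\|_{L^1}\ge c_2r$.

Also $f=0$ wherever $R\ge2r$. The chi-square Chernoff bound gives $\|f\|_{L^2}^2\le\mathbb P(R<2r)\le(2\sqrt e\,r)^{d-1}$. With $r=4\varepsilon/c_2$, Lemma 5 yields $N_{\rm IG}(L,\varepsilon)\ge\frac14(c/\varepsilon)^{d-1}\ge\varepsilon^{-d/4}$ for small $\varepsilon$.

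**Lower bound for SmoothGrad.** We may assume that $\sigma^4d$ exceeds a large absolute constant, since otherwise $N_{\rm SG}\ge1$ suffices. Put
$$\tau=\frac{t-1}5\in\Big[\frac{\sigma^2}{15},\frac{\sigma^2}{10}\Big],\qquad T=\pi\sigma\lceil1/\sigma\rceil\in[\pi,2\pi],\qquad h(u)=\sin(u/\sigma)\,1\{|u|\le T\}.$$
The function $h$ is continuous, and $h''$ is a measure of total variation at most $C/\sigma^2$ on $[-T,T]$. By (5), the function
$$\Gamma(x)=R(x)-1-2\tau+\tau h(x_1)$$
has $\|\Gamma\|_{\mathcal F}\le C$. Hence $f=c_3(\phi(\Gamma)-\phi(\Gamma-1))$ lies in $\mathcal F_2^{\rm b}$ for an absolute $c_3>0$.

Chi-square concentration gives $p:=\mathbb P(|R(X)-1|>\tau/2)\le2e^{-c\sigma^4d}$. Since $f=0$ wherever $R\le1+\tau$, we have $\|f\|_{L^2}^2\le p$.

Almost everywhere, $\partial_1f=c_3\tau h'(x_1)\,1\{0<\Gamma<1\}$. The indicator equals one whenever $|R-t|\le\tau$, because then $\Gamma\in[\tau,5\tau]$. At the point $X+\sigma Z$, this condition fails with probability at most $p$.

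Let $U=X_1+\sigma Z_1$. Given $U$, the variable $t^2X_1/\sigma$ has law $\mathcal N(U/\sigma,t^2)$. Its cosine therefore has conditional mean $e^{-t^2/2}\cos(U/\sigma)$. Testing the first coordinate of $\mathrm{SG}f$ against this cosine gives
$$
\begin{aligned}
\|\mathrm{SG}f\|_{L^1}&\ge\mathbb E\big[\cos(t^2X_1/\sigma)\,\partial_1f(X+\sigma Z)\big]\\
&\ge\frac{c_3\tau}\sigma\Big(e^{-1}\,\mathbb E\big[\cos^2(U/\sigma)\,1\{|U|\le T\}\big]-p\Big)\ge c_4\sigma .
\end{aligned}
$$
The last step holds because $p$ is small, the density of $U$ is bounded below by an absolute constant on $[-2\pi,2\pi]$, and $\int_{-T}^T\cos^2(u/\sigma)\,du=T\ge\pi$. For $\varepsilon\le c_4\sigma/4$, Lemma 5 gives $N_{\rm SG}(L,\varepsilon)\ge1/(4p)\ge\frac18e^{c\sigma^4d}$. □
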